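# A Short Convergence Proof for Asynchronous Training of Kernel Machines, with a Corrected Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyncEigenPro is a lock-free multi-GPU solver for kernel regression, introduced by Giri and Pandit. Their main theorem bounds its mean squared parameter error by a geometric term plus a residual proportional to the delay. That theorem is false as stated, so it cannot be proved at full strength. It fails on five data points with no delay, under every assumption made in its proof. We give a short proof of a corrected version. After one constant in the learning rate is replaced, the original inequality holds unchanged under the original working assumptions. At half the corrected learning rate, the residual disappears and one of those assumptions can be dropped. The proof consists of one identity and an induction. For every kernel matrix, the corrected learning rate is optimal for this inequality up to an absolute factor.

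## 1. Introduction

Training a kernel machine on $n$ samples means solving a dense $n\times n$ linear system. EigenPro [10] does this by preconditioned stochastic gradient descent (SGD). To use several GPUs without synchronization, Giri and Pandit [6] assign each GPU its own block of coordinates and its own Nyström preconditioner.

Their Theorem 1 asserts that the resulting algorithm can keep the learning rate of serial EigenPro, whatever the delay. The argument runs through seven lemmas and several auxiliary objective functions. One of the lemmas loses a factor of $n$, and the statement itself is false. We therefore correct the statement before simplifying its proof.

### 1.1. Main contributions

1. **Counterexamples:** At the stated learning rate the bound can fail after one step, and with delays the iteration can diverge in every norm (Proposition 1).

2. **A short proof of the corrected theorem:** We recover the inequality of [6], with the same norm and constants and with inconsistent reads, and then remove its residual (Theorem 2). Appendix A.1 contains the whole proof and relies on no cited result.

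3. **The cost of the correction:** Our learning rate can be much smaller than the stated one, and this is unavoidable (Proposition 4). The original constant can be retained in a different norm and sampling model, at the price of a factor depending on the delay (Proposition 5).

| Result | Norm | Learning rate up to | Residual |
|---|---|---|---|
| [6, Theorem 1] (false) | Euclidean | $\eta_0=m/(\beta+(m-1)\lambda_{q+1})$ | $2\eta^2\tau\mathcal L_{\rm init}/m$ |
| Theorem 2(a) | Euclidean | $\eta_*=m/(\beta_*+(m-1)\lambda_{q+1})$ | $2\eta^2\tau\mathcal L_{\rm init}/m$ |
| Theorem 2(b) | Euclidean | $\eta_*/2$ | none |
| Proposition 5 | preconditioned RKHS | $\eta_0/(1+2\tau\sqrt{\eta_0\lambda_{q+1}})$ | none |

*Table 1. The original claim and its replacements. Symbols and hypotheses are given in Sections 2 and 4.*

### 1.2. Prior work

**AsyncEigenPro:** We know of no analysis of this algorithm other than [6]. The orthogonality supplied by disjoint blocks is that paper's observation (its Lemmas 7 and 8), and we rederive it. Its Lemma 6 already asserts a bound without a residual, at a third of the stated learning rate. Proposition 1 refutes that version too.

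**SGD under interpolation:** The mini-batch second-moment calculation and the form of the learning rate come from Ma, Bassily and Belkin [9]. Our $\beta_*$ is an expected-smoothness constant in the sense of Gower et al. [7].

**Asynchronous iterations:** Models in which each processor knows its own block exactly are classical [2], as is the Jacobi instability behind our second counterexample (see [4]). We compare the stored and read iterates as Mania et al. [8] do. Feyzmahdavian and Johansson [5] reduce many asynchronous proofs to delayed scalar recursions. Wu et al. [12] sharpen one such recursion and obtain delay-free step sizes under consistent reads. Avron et al. [1] and Carson and Ma [3] treat unpreconditioned asynchronous Gauss–Seidel in the energy norm.

The step that shortens our proof is to bound each missed update by the decrease in error that it produced. These decreases telescope, so Theorem 2 needs no auxiliary objective, Lyapunov function or weighted double sum.

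## 2. Problem Formulation and Background

Let $K$ be the kernel matrix, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K/n$.

**Assumption 1** (Strong convexity). $\lambda_n>0$.

**Notation:** The target is $\alpha^*=K^{-1}y\in\mathbb R^n$. The loss is $\mathcal L(\alpha)=\|K\alpha-y\|^2/n$, and $\mathcal L_{\rm init}=\mathcal L(\alpha_0)$. Unmarked norms are Euclidean, and $\delta_j$ is the $j$th standard basis vector.

The exact level-$q$ preconditioner $P$ has the eigenvectors of $K$, with eigenvalues $\min(1,\lambda_{q+1}/\lambda_i)$. Thus $0\prec P\preceq I$, and $H:=PK/n$ is symmetric with $\lambda_nI\preceq H\preceq\lambda_{q+1}I$.

### 2.1. Mechanics of AsyncEigenPro

The coordinates are split into $G$ blocks, one per GPU. Each block is large enough for a mini-batch of size $m$, so $Gm\le n$.

GPU $r$ selects $s>q$ Nyström indices in its block. Let $\sigma_1\ge\dots\ge\sigma_s$ be the eigenvalues of the corresponding submatrix of $K$, and let $v_i$ be its orthonormal eigenvectors, padded with zeros. The preconditioner of GPU $r$ is
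$$P_r=I-M_rK,\qquad M_r=\sum_{i\le q}\frac1{\sigma_i}\Big(1-\frac{\sigma_{q+1}}{\sigma_i}\Big)v_iv_i^\top .$$

At iteration $t$, GPU $r_t$ uses a previously read vector $\hat\alpha_t$ and a uniform mini-batch $B_t$ from its block. With learning rate $\eta>0$, the errors $e_t=\alpha_t-\alpha^*$ and $\hat e_t=\hat\alpha_t-\alpha^*$ satisfy
$$e_{t+1}=e_t-\eta g_t,\qquad g_t=\frac1m\sum_{j\in B_t}(K\hat e_t)_j\,P_{r_t}\delta_j. \tag{1}$$

A read may miss any part of the last $\tau$ updates. That is,
$$\hat e_t-e_t=\eta\sum_{i=t-\tau}^{t-1}Q_i^tg_i, \tag{2}$$
where the $Q_i^t$ are diagonal $0/1$ matrices and $g_i=0$ for $i<0$.

The vector $g_t$ is supported on block $r_t$. No other GPU writes there, so $\hat e_t$ and $e_t$ agree on that block. Hence
$$\langle e_t,g_t\rangle=\langle\hat e_t,g_t\rangle. \tag{3}$$

### 2.2. The original claim and its assumptions

Put $\beta=\max_jK_{jj}$ and $\eta_0=m/(\beta+(m-1)\lambda_{q+1})$. Theorem 1 of [6] claims that for $\eta\le\eta_0$,
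$$\mathbb E\|e_T\|^2\le\Big(1-\frac{\eta\lambda_n}2\Big)^T\|e_0\|^2+\frac{2\eta^2\tau\mathcal L_{\rm init}}m\bigg(1-\Big(1-\frac{\eta\lambda_n}2\Big)^T\bigg). \tag{4}$$

The appendix of [6] adopts three further assumptions, which we state explicitly. Its Lemmas 4 and 5 treat each $P_r$ as $P$, and the mini-batch as uniform over all the data.

**Assumption 2** (Ideal gradient moments). Given $\hat e_t=x$, the vector $g_t$ has the same mean and mean squared norm as
$$g(x)=\frac1m\sum_{j\in B}(Kx)_j\,P\delta_j, \tag{5}$$
where $B$ consists of $m$ uniform draws from $\{1,\dots,n\}$, with or without replacement.

Its Lemma 8 takes the $\tau$ updates in (2) to come from different GPUs. We need slightly less.

**Assumption 3** (Distinct writers). We have $\tau\le G$, and the nonzero terms of (2) come from distinct GPUs.

Finally, its Lemma 5(3) uses the following.

**Assumption 4** (Bounded loss). The draws in (5) are without replacement, and $\mathbb E\mathcal L(\hat\alpha_t)\le\mathcal L_{\rm init}$ for all $t$.

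## 3. The Need for a Correction

**Proposition 1** (Counterexamples). *For every $q\ge0$ and $c\in(0,1]$, there are instances of (1) with $\eta\le c\eta_0$ of the following two kinds.*

*(i) Assumptions 1–4 hold, $\tau=0$, and $\|e_1\|>\|e_0\|$ surely. In particular, (4) fails.*

*(ii) Assumptions 1–3 hold, $\tau=G-1$, and the mean squared error is unbounded in every norm.*

*Without Assumption 2, reducing the learning rate need not help:*

*(iii) There are a positive definite $K$ and Nyström preconditioners such that, with $\tau=0$ and any $\eta>0$, the mean squared error is unbounded for some $\alpha_0$.*

The proof is in Appendix A.2.

**The smallest case of (i):** Take $n=G=5$, $m=1$, $q=0$ and $K=I+\mathbf 1\mathbf 1^\top$. Let $\eta=\eta_0=1/2$ and $e_0=\mathbf 1$. Since $Ke_0=6\cdot\mathbf 1$, the first update changes one coordinate from $1$ to $-2$. The squared error rises from $5$ to $8$, whereas (4) bounds it by $4.75$.

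**Where the original argument fails:** In [6], the gradient in equation (40) carries a factor $1/n$. The factor $n$ in equation (45) should therefore be $n^2$. With this repair, the constant $\nu=\max_j(KP^{-1})_{jj}$ in Lemma 9 of [6] becomes $n\nu$.

## 4. Convergence Analysis

**Definition 1** (Corrected learning rate). Let $D$ be the diagonal part of $P^2$, and set
$$\beta_*=\max_{x\ne0}\frac{x^\top KDKx}{x^\top PKx},\qquad \eta_*=\frac m{\beta_*+(m-1)\lambda_{q+1}}.$$

This constant satisfies
$$n\lambda_n\le\beta_*\le\|KP^{-1}\|=\frac{n\lambda_1^2}{\lambda_{q+1}}\le n\nu. \tag{6}$$
For the first inequality, take $x=K^{-1}\delta_1$ and use $P^2\succeq n\lambda_nK^{-1}P$. The second follows from $D\preceq I$, and the last bounds the operator norm by the trace. So $\beta_*$ is at least as good as the repaired constant of [6].

**Theorem 2** (Convergence of $\alpha$). *Consider the iteration (1)–(2) under Assumptions 1–3.*

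*(a) If $\eta\le\eta_*$ and Assumption 4 holds, then (4) holds for all $T$.*

*(b) If $\eta\le\eta_*/2$, then, without Assumption 4,*
$$\mathbb E\|\alpha_T-\alpha^*\|^2\le\Big(1-\frac{\eta\lambda_n}2\Big)^T\|\alpha_0-\alpha^*\|^2\quad\text{for all }T.$$

The proof is in Appendix A.1.

**Remark 1** (Arbitrary bounded delays). In part (b), Assumption 3 can be replaced by the condition $\eta\lambda_n\tau^2\le1/2$. We verify this after the proof.

The inequality $1-z\le \exp(-z)$ turns part (b) into an iteration count.

**Corollary 3.** *In the setting of Theorem 2(b), $\mathbb E\|e_T\|^2\le\epsilon$ whenever*
$$T\ge\frac2{\eta\lambda_n}\log\frac{\|e_0\|^2}\epsilon .$$

For $\tau\ge1$ and small $\epsilon$, the choice $\eta=\sqrt{m\epsilon/(\tau\mathcal L_{\rm init})}$ is admissible and recovers the count in [6, Corollary 2]. The choice $\eta=\eta_*/2$ gives a count that is logarithmic in $1/\epsilon$ and independent of $\tau$.

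**Proposition 4** (Sharpness). *Fix any $K\succ0$, $q$ and $m$. Use one GPU with $s=n$, $\tau=0$ and sampling with replacement, so that Assumptions 1–3 hold. If $\eta\ge4\eta_*$, then (4) fails at $T=1$ for some $\alpha_0$.*

The proof is in Appendix A.3.

**Keeping the original constant:** The constant $\beta$ is appropriate for the preconditioned RKHS norm $\|x\|_W^2=x^\top Wx$, where $W=KP^{-1}$. Disjoint blocks need not be orthogonal in this norm. We therefore drop block ownership and use the usual model of independent mini-batches.

**Proposition 5.** *Let $K\succ0$, and consider (1)–(2) with every $P_r$ replaced by $P$ and every $Q_i^t\in\{0,I\}$. Suppose that, given $(e_t,\hat e_t)$, the mini-batch $B_t$ is distributed as $B$ in (5). Put $\theta=\tau\sqrt{\eta_0\lambda_{q+1}}$. If $\eta\le\eta_0/(1+2\theta)$, then*
$$\mathbb E\|e_T\|_W^2\le(1-\eta\lambda_n)^T\|e_0\|_W^2 .$$

The proof, in Appendix A.4, follows the method of [5]. The step size has the form familiar from ARock [11].

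## 5. Discussion and Conclusion

We have not proved Theorem 1 of [6] as stated, because it is false. Theorem 2(a) proves its inequality under its own working assumptions, with the single change from $\beta$ to $\beta_*$. Theorem 2(b) shows that in this model the delay causes no residual variance.

Two limitations remain. First, $\beta_*$ can exceed $\beta$ by a factor of order $n$, so Theorem 2 does not justify learning rates near $\eta_0$. Second, Assumption 2 is an idealization inherited from [6]. It holds exactly in Proposition 1(i)–(ii) and Proposition 4, but not for general Nyström preconditioners. By Proposition 1(iii), any convergence theorem for those needs some hypothesis on their quality. Our results do not bear on the timings measured in [6].

## References

[1] H. Avron, A. Druinsky, and A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. arXiv:1304.6475.

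[2] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] E. Carson and Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605, 2026.

[4] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

[5] H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522.

[6] V. Giri and P. Pandit. An asynchronous multi-GPU algorithm for training kernel machines. Manuscript.

[7] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

[8] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4):2202–2229, 2017.

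[9] S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

[10] S. Ma and M. Belkin. Kernel machines that adapt to GPUs for effective large batch training. *Proceedings of Machine Learning and Systems*, 1:360–373, 2019.

[11] Z. Peng, Y. Xu, M. Yan, and W. Yin. ARock: An algorithmic framework for asynchronous parallel coordinate updates. arXiv:1506.02396.

[12] X. Wu, C. Liu, S. Magnússon, and M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. *ICML*, 2023. arXiv:2305.08535.

# Appendices

## A. Proofs

Throughout, $\rho=\eta\lambda_n$ and $\gamma=1-\rho/2$.

### A.1. Proof of Theorem 2

The vector $g(x)$ averages $m$ draws with mean $Hx$. Its variance is at most $1/m$ times that of one draw, with equality for sampling with replacement. Therefore
$$\mathbb E\|g(x)\|^2\le\frac{x^\top KDKx}{mn}+\frac{m-1}m\|Hx\|^2\le\frac{x^\top Hx}{\eta_*}. \tag{7}$$

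Write
$$a_t=\mathbb E\|e_t\|^2,\qquad h_t=\eta\,\mathbb E[\hat e_t^\top H\hat e_t],\qquad u_t=\eta^2\,\mathbb E\|g_t\|^2,$$
with $a_t=a_0$ and $h_t=u_t=0$ for $t<0$. Expanding the square in (1), and using (3), Assumption 2 and (7), we get
$$a_t-a_{t+1}=2h_t-u_t,\qquad u_t\le\frac\eta{\eta_*}h_t. \tag{8}$$
We have $H\succeq\lambda_nI$, and the terms of (2) have disjoint supports by Assumption 3. So
$$\rho\,\mathbb E\|\hat e_t\|^2\le h_t,\qquad \mathbb E\|e_t-\hat e_t\|^2\le\sum_{i=t-\tau}^{t-1}u_i. \tag{9}$$
Also, (6) gives $\eta_*\lambda_n\le m/n\le1/G$.

**Part (a).** Since $\|P\|\le1$ and the draws are distinct, $\|g(x)\|^2\le m^{-2}\sum_{j\in B}(Kx)_j^2$. Hence $u_i\le\eta^2\mathcal L_{\rm init}/m$ by Assumption 4. By (8), $h_t\le a_t-a_{t+1}$. Applying (9) to $\|e_t\|^2\le2\|\hat e_t\|^2+2\|e_t-\hat e_t\|^2$ gives
$$\frac\rho2\,a_t\le a_t-a_{t+1}+\frac{\rho\,\eta^2\tau\mathcal L_{\rm init}}m .$$
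Equivalently, $a_{t+1}\le\gamma a_t+(1-\gamma)\,2\eta^2\tau\mathcal L_{\rm init}/m$. Iterating yields (4).

**Part (b).** Now $u_t\le h_t/2$, so (8) gives
$$a_t-a_{t+1}\ge\tfrac32h_t\ge3u_t .$$
Apply (9) to $\|e_t\|^2\le\frac32\|\hat e_t\|^2+3\|e_t-\hat e_t\|^2$ and telescope:
$$\rho a_t\le\tfrac32h_t+\rho\sum_{i=t-\tau}^{t-1}3u_i\le(a_t-a_{t+1})+\rho\,(a_{t-\tau}-a_t).$$
That is,
$$a_{t+1}\le(1-2\rho)\,a_t+\rho\,a_{t-\tau}. \tag{10}$$
Since $\rho\le1/(2G)$ and $\tau\le G$, we have $1-2\rho\ge0$ and $\gamma^\tau\ge1-\rho\tau/2\ge3/4$.

The bound $a_i\le\gamma^ia_0$ holds for $i\le0$. If it holds for all $i\le t$, then (10) gives
$$a_{t+1}\le\big(1-2\rho+\tfrac43\rho\big)\gamma^ta_0\le\gamma^{t+1}a_0.\qquad\square$$

*Verification of Remark 1.* Without Assumption 3, Cauchy–Schwarz gives the second bound in (9) with an extra factor $\tau$. Then (10) becomes
$$a_{t+1}\le(1-\rho-\rho\tau)a_t+\rho\tau a_{t-\tau}.$$
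If $\rho\tau^2\le1/2$, both coefficients are nonnegative and $\gamma^{-\tau}\le(1-\rho\tau/2)^{-1}\le1+\rho\tau$. The induction closes because $1-\rho+\rho^2\tau^2\le\gamma$. $\square$

### A.2. Proof of Proposition 1

For (i) and (ii), let $s=q+1$ and choose $G$ with $G+1\ge6s/c$. Set
$$n=Gs,\quad K=(I_G+\mathbf 1\mathbf 1^\top)\otimes I_s,\quad m=1,\quad \eta=\frac{3s}{G+1},\quad e_0=\mathbf 1 .$$
Being positive definite, $K$ is the linear-kernel matrix of some data set. Each GPU owns $s$ consecutive coordinates and uses all of them as Nyström indices.

Every Nyström submatrix is $2I_s$, so $P_r=I$. The top eigenvalue $G+1$ of $K$ has multiplicity $q+1$, so $P=I$ as well. Moreover, $\eta_0=1/2$, $\eta\le c\eta_0$ and $Ke_0=(G+1)e_0$.

**(i)** Choose the $r_t$ independently and uniformly, with no delay. Assumptions 1–3 hold. The first update changes one coordinate from $1$ to $1-3s\le-2$, so $\|e_1\|>\|e_0\|$.

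It remains to check Assumption 4. An update of coordinate $j$ lowers $e^\top Ke$ by $2\eta(1-\eta)(Ke)_j^2\ge0$. Hence
$$\|Ke_t\|^2\le(G+1)\,e_t^\top Ke_t\le(G+1)\,e_0^\top Ke_0=\|Ke_0\|^2 .$$

**(ii)** Let the execution fall into rounds. In each round, all GPUs read the same vector and then write in a fresh, uniformly random order. Then $\tau=G-1$ and Assumption 3 holds. Given $\hat e_t$, the GPU $r_t$ is uniform, so Assumption 2 holds.

Each round multiplies the mean error by $I-(\eta/s)K$. Thus $\mathbb Ee_{kG}=(-2)^ke_0$. By Jensen's inequality, $\mathbb E\|e_{kG}\|^2\ge4^k\|e_0\|^2$ in any norm.

**(iii)** Let $\Phi\in\mathbb R^{6\times2}$ have rows
$$(3,0),\ (0,1),\ (9,3),\ (0,3),\ (1,0),\ (3,9),$$
and let $K=\Phi\Phi^\top+\varepsilon I$. Two GPUs own the first and last three coordinates, and each uses its first two as Nyström indices. Take $q=m=1$ and $\tau=0$, with the $r_t$ independent and uniform. If $\Pi_r$ is the projection onto block $r$, then
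$$\mathbb Ee_{t+1}=\Big(I-\frac\eta6N\Big)\mathbb Ee_t,\qquad N=(P_1\Pi_1+P_2\Pi_2)K .$$

Both Nyström submatrices equal $\operatorname{diag}(9+\varepsilon,1+\varepsilon)$, so $N$ is continuous at $\varepsilon=0$. At that value, $\Phi^\top N=A\Phi^\top$, where $A=\sum_r(I-\Phi^\top M_r\Phi)\,\Phi^\top\Pi_r\Phi$. Explicitly,
$$A=\begin{pmatrix}\frac19&0\\0&1\end{pmatrix}\begin{pmatrix}90&27\\27&10\end{pmatrix}+\begin{pmatrix}1&0\\0&\frac19\end{pmatrix}\begin{pmatrix}10&27\\27&90\end{pmatrix}=\begin{pmatrix}20&30\\30&20\end{pmatrix}.$$
So $(1,-1)\Phi^\top$ is a left eigenvector of $N$ with eigenvalue $-10$.

Fix $\varepsilon>0$ small enough that $N$ still has an eigenvalue $z$ with negative real part. Then $|1-\eta z/6|>1$ for every $\eta>0$. For $e_0$ equal to the real or the imaginary part of a corresponding eigenvector, $\mathbb Ee_t$ is unbounded, and hence so is $\mathbb E\|e_t\|^2$. $\square$

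The divergence in (ii) and (iii) persists if the partition and Nyström indices are drawn at random during preprocessing, because the choices above have positive probability.

### A.3. Proof of Proposition 4

Here the first inequality in (7) is an equality. If $\beta_*\ge(m-1)\lambda_{q+1}$, let $e_0$ attain the maximum in Definition 1. Otherwise, let $e_0$ be a top eigenvector of $H$. In both cases $\mathbb E\|g(e_0)\|^2\ge e_0^\top He_0/(2\eta_*)$. Therefore
$$\mathbb E\|e_1\|^2-\|e_0\|^2\ge\eta\Big(\frac\eta{2\eta_*}-2\Big)e_0^\top He_0\ge0,$$
whereas (4) with $\tau=0$ requires a strict decrease. $\square$

### A.4. Proof of Proposition 5

The matrix $H$ is self-adjoint for the $W$-inner product. The quadratic form $\ell(x)=\langle x,Hx\rangle_W=\|Kx\|^2/n$ lies between $\lambda_n\|x\|_W^2$ and $\lambda_{q+1}\|x\|_W^2$. Since $\|P\delta_j\|_W^2=(PK)_{jj}\le\beta$, the calculation in (7) now gives $\mathbb E\|g(x)\|_W^2\le\ell(x)/\eta_0$.

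Define $a_t$ and $u_t$ as before, using the $W$-norm. Then $\eta\,\mathbb E\ell(\hat e_t)\ge(1+2\theta)u_t$. Polarization, followed by Cauchy–Schwarz in (2), gives
$$\begin{aligned}
a_{t+1}&=a_t-\eta\,\mathbb E\big[\ell(e_t)+\ell(\hat e_t)-\ell(\hat e_t-e_t)\big]+u_t\\
&\le(1-\rho)a_t-2\theta u_t+\eta\lambda_{q+1}\tau\sum_{i=t-\tau}^{t-1}u_i .
\end{aligned}$$

Because $\beta\ge\operatorname{tr}(K)/n\ge\lambda_{q+1}$, we have $\rho\le\eta_0\lambda_{q+1}\le1$. This settles the case $\tau=0$. For $\tau\ge1$, it gives $\rho\tau\le\theta/(1+2\theta)\le1/2$, so $(1-\rho)^{-\tau}\le2$.

Unroll the recursion up to time $T$. The total coefficient of each $u_i$ is at most
$$(1-\rho)^{T-1-i}\big(-2\theta+2\eta\lambda_{q+1}\tau^2\big)\le(1-\rho)^{T-1-i}\Big(-2\theta+\frac{2\theta^2}{1+2\theta}\Big)\le0 .$$
Hence $a_T\le(1-\rho)^Ta_0$. $\square$
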